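\documentclass{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\C}{{\cal C}}

\begin{document}
\title{A Short Proof of the Adaptive Group Testing Bound for Estimating the Number of Defectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bshouty et al.\ showed that about $(1-\delta)\log\log d+O(\epsilon^{-2}\log(1/\delta))$ adaptive tests, in expectation, estimate the number $d$ of defective items within a factor $1\pm\epsilon$ with probability $1-\delta$. Their proof tunes a four-stage algorithm and quotes the analysis of three of the stages. We give a short, self-contained proof with smaller error terms. We also give short proofs of lower bounds showing that both main terms are needed for constant $\epsilon$.
\end{abstract}

\section{Introduction}
In group testing, an unknown subset $I$ of a set of $n$ items is defective. A test, or query, names a set $Q$ of items and reveals only whether $Q$ meets $I$.

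The model goes back to Dorfman's scheme for pooling blood samples~\cite{D43}. In many applications, such as measuring an infection rate, one needs only an approximation of $d=|I|$. See~\cite{B18} for examples. An algorithm is {\it adaptive} if it may choose each query after seeing the earlier answers. All our algorithms are of this kind.

The purpose of this paper is a simpler proof of the main theorem of Bshouty, Bshouty-Hurani, Haddad, Hashem, Khoury and Sharafy~\cite{B18}, which bounds the expected number of queries needed to estimate $d$.

\subsection{Previous and New Results}
Ron and Tsur~\cite{RT14} estimated $d$ within a factor $1\pm\epsilon$, with constant probability, using $O(\epsilon^{-3}\log\log d)$ queries. Falahatgar et al.~\cite{F16} gave an algorithm with failure probability $\delta$ and leading term $2\log\log d$, and proved the lower bound $(1-\delta)\log\log d$. Bshouty et al.~\cite[Theorem~8]{B18} then showed that, for any constant $c>1$,
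\begin{equation}\label{old}
(1-\delta+\delta^c)\log\log d+O\big(\sqrt{\log\log d}\big)+O\Big(\frac1{\epsilon^2}\log\frac1\delta\Big)+\tilde O\Big(\log\frac1\delta\Big)
\end{equation}
expected queries suffice. (An earlier version of~\cite{B18} states this without the last term.) Closely related problems arise in RFID systems and beeping networks. There, Chen, Zhou and Yu~\cite{CZY13} and Brandes et al.~\cite{BK16} first compute a rough estimate and then refine it.

The algorithms of~\cite{F16,B18} draw a fresh random set for each query, so an answer is a noisy comparison between $d$ and a guess. They narrow the range of $d$ in four stages. Each stage needs its own error analysis, and the later stages rely on the success of the earlier ones. The proof in~\cite{B18} modifies the first stage and takes the other three from~\cite{F16}.

We avoid noisy search altogether. Give each item a random rank, and let $K$ be the largest rank of a defective item. One query decides whether $K>k$, without error, so $K$ can be found by ordinary search. Since $K$ is within expected distance $O(1)$ of $\log d$, the first sample of $K$ costs about $\log\log d$ queries. Each further independent sample costs $O(1)$ expected queries if we walk to it from the previous one. No search can fail, so correctness is a statement about independent samples, and it follows from Hoeffding's inequality at three points.

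The table lists the resulting upper bounds, with $T=\epsilon^{-2}\log(1/\delta)$.
\begin{center}
\begin{tabular}{l||c|c|}
Queries & Bshouty et al.~\cite{B18} & This paper\\
\hline\hline
Expected & $(1-\delta+\delta^c)\log\log d+O(T)$ & $(1-\delta+\delta^c)\log\log d+O(T)$\\
 & ${}+O(\sqrt{\log\log d})+\tilde O(\log(1/\delta))$ & ${}+O(\log\log\log d)$\\
\hline
Worst case & $\log\log n+O(T)+\tilde O(\log(1/\delta))$ & $\log\log n+O(T)$\\
\hline
\end{tabular}
\end{center}
The first row is our main result, Theorem~\ref{main}. Its whole proof consists of Lemma~\ref{search} and Section~\ref{expected}. The lower bounds in Section~\ref{lower} are independent of it. We do not treat the deterministic and Las Vegas results of~\cite{B18}.

The ingredients are known. The maximum of random ranks is the statistic of probabilistic counting~\cite{FM85,DF03}. Zheng and Li~\cite{ZL12} find such samples by binary search over nested sets, at a cost of $O(\log\log n)$ each. Chakraborty, Meel and Vardi~\cite{CMV16}, in approximate model counting, start each search over nested sets from the result of the previous one. Estimating a cardinality by the logarithm of a fraction of empty cells is linear counting~\cite{W90}. Our first search is due to Bentley and Yao~\cite{BY76}, and the factor $1-\delta+\delta^c$ comes from giving up at random, as in~\cite{B18}. Our contribution is to combine these ideas into a short proof of~(\ref{old}).

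\section{Definitions and Preliminary Results}
This section fixes the model and records two elementary lemmas.

\subsection{Notations and Definitions}
The items are $[n]=\{1,\ldots,n\}$, and $I\subseteq[n]$ is the defective set. A query $Q\subseteq[n]$ is {\it positive} if $Q\cap I\ne\emptyset$ and {\it negative} otherwise. We write $\log$ for $\log_2$ and assume $0<\epsilon,\delta<1$. In upper bounds, $d$ and $n$ under an iterated logarithm stand for $\max(d,16)$ and $\max(n,16)$.

\subsection{Types of Algorithms}
An {\it $(\epsilon,\delta)$-estimator} is a randomized adaptive algorithm that, for every $I$, outputs with probability at least $1-\delta$ an integer between $(1-\epsilon)|I|$ and $(1+\epsilon)|I|$. It is given no information about $|I|$. We consider both its {\it expected} number of queries for a fixed $I$ and its {\it worst-case} number of queries. Fixing its random seed gives a deterministic algorithm.

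\subsection{Preliminary Results}
We use Hoeffding's inequality~\cite{H63}: if $\hat p$ is the fraction of successes in $m$ independent trials with success probability $p$, then $\Pr[|\hat p-p|>\eta]\le 2e^{-2m\eta^2}$ for every $\eta>0$.

\begin{lemma}\label{search}
Let $K\ge0$ be an unknown integer, accessible by comparisons ``is $K>k$?'' with integers $k\ge0$.
\begin{enumerate}
\item[(a)] Given an integer $h\ge0$, we can find $K$ with at most $|K-h|+2$ comparisons.
\item[(b)] We can find $K$ with at most $f(K)$ comparisons, where
$$f(x)=\log(2x+2)+2\log\log(2x+2)+3.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Compare with $h$, and move towards $K$ in unit steps until the answer changes or we learn that $K=0$.

(b) Let $\ell\ge1$ be least with $K<2^\ell$, so that $\ell\le\log(2K+2)$. One comparison decides whether $\ell>i$. Trying $i=1,2,4,\ldots$ and then bisecting finds $\ell$ with at most $2\lceil\log\ell\rceil+1$ comparisons. Bisecting $\{0,\ldots,2^\ell-1\}$ then finds $K$ with $\ell$ more.\qed
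\end{proof}

The next lemma, the usual entropy bound, is needed only for the lower bounds.

\begin{lemma}\label{kraft}
Suppose a deterministic algorithm halts on every set in a nonempty family $\C$. Let $s(I)$ be its string of answers on $I$, and let $N(I)$ be the number of $J\in\C$ with $s(J)=s(I)$. For uniform $I\in\C$,
$$\E|s(I)|\ge\E\log\frac{|\C|}{N(I)}.$$
\end{lemma}
\begin{proof}
If the queries are answered by fair coin tosses, the complete answer string equals $s(I)$ with probability $2^{-|s(I)|}$. Hence, summing over the distinct strings $s=s(I)$,
$$\E\big[2^{-|s(I)|}\,|\C|/N(I)\big]=\sum_s2^{-|s|}\le1.$$
Take logarithms and apply Jensen's inequality.\qed
\end{proof}

\section{Lower Bounds}\label{lower}
We show that both main terms of~(\ref{old}) are needed for constant $\epsilon$. In both proofs we may assume that the estimator halts almost surely on the sets considered, since otherwise its expected cost is infinite. The first bound is that of~\cite{F16}, up to an additive constant.

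\begin{theorem}
Let $\epsilon$ be a constant and $2\le d\le n$. Every $(\epsilon,\delta)$-estimator asks at least $(1-\delta)\log\log d-O(1)$ expected queries on some $I$ with $|I|\le d$.
\end{theorem}
\begin{proof}
Fix an integer $b>(1+\epsilon)/(1-\epsilon)$. There are $t\ge\log d/\log b$ sets $[1],[b],[b^2],\ldots$ of size at most $d$, and no output is correct for two of them. Fix the seed, and let $\C$ consist of the $pt$ sets on which the output is correct. Their answer strings are distinct. By Lemma~\ref{kraft}, the average cost over all $t$ sets is at least $p\log(pt)\ge p\log t-1$, where $0\log0=0$. Now average over the seed, using $\E p\ge1-\delta$.\qed
\end{proof}

The second proof compares $I$ with $I\cup\{j\}$, as do~\cite{B18,B20}.

\begin{theorem}\label{low2}
Let $1\le k<n$ be an integer with $(2k+1)\epsilon<1$. On some $I$ of size $k$, the expected number of queries of any given $(\epsilon,\delta)$-estimator is at least
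$$k\log\frac1{2\delta+k/n}.$$
\end{theorem}
\begin{proof}
Choose a uniform set $I$ of size $k$ and a uniform item $j\notin I$. Let $U\supseteq I$ be the set of items lying in no negative query of the run on $I$. If $j\in U$, then the run on $I\cup\{j\}$ with the same seed is identical. One of the two runs then errs, because $(1+\epsilon)k<(1-\epsilon)(k+1)$. Thus $\Pr[j\in U]\le2\delta$, which gives $\E|U|\le k+2\delta n$.

For a fixed seed, every set with the same answer string as $I$ lies in $U$. Apply Lemma~\ref{kraft} to all sets of size $k$ and average over the seed. The expected cost is at least
$$\E\log\frac{\binom nk}{\binom{|U|}k}\ge k\,\E\log\frac n{|U|}\ge k\log\frac n{\E|U|}\ge k\log\frac1{2\delta+k/n}.\eqno\squareforqed$$
\end{proof}

Suppose that $\epsilon,\delta\le1/4$ and $\epsilon n\ge\delta^{-\mu}$ for a constant $0<\mu\le1/4$. For $k=\lfloor1/(4\epsilon)\rfloor$ we have $2\delta+k/n\le\delta^\mu$, so the bound is $\Omega(\epsilon^{-1}\log(1/\delta))$. This gives Theorem~5 of~\cite{B18} when $n\ge\epsilon^{-\lambda}$, where $\lambda>1$ is the constant of that theorem. Some such restriction is necessary, since $n$ queries always suffice.

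\section{Upper Bounds}
We prove the main theorem and then adapt its algorithm to the worst case.

\subsection{Expected Number of Queries}\label{expected}

\begin{theorem}\label{main}
For every constant $c>1$ and all $\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-estimator whose expected number of queries on any set of $d$ defective items is at most
$$(1-\delta+\delta^c)\log\log d+O(\log\log\log d)+O\Big(\frac1{\epsilon^2}\log\frac1\delta\Big).$$
\end{theorem}
\begin{proof}
A {\it ranking} assigns to the items independent ranks $\rho(j)\in\{0,1,2,\ldots\}$ with $\Pr[\rho(j)\le k]=e^{-1/2^k}$ for all integers $k\ge0$. Its {\it value} is $K=\max_{j\in I}\rho(j)$, with $K=0$ if $I=\emptyset$. By independence,
\begin{equation}\label{cdf}
F(k):=\Pr[K\le k]=e^{-d/2^k},\qquad\mbox{so}\qquad d=-2^k\ln F(k).
\end{equation}
The query $\{j:\rho(j)>k\}$ is positive exactly when $K>k$. Hence Lemma~\ref{search} applies to $K$, at one query per comparison.

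\medskip\noindent
{\bf Estimate}$(\epsilon,\delta)$. Let $\eta=\epsilon/22$ and $m=\lceil\ln(6/\delta)/(2\eta^2)\rceil$.
\begin{enumerate}
\item Draw $m$ independent rankings, with values $K_1,\ldots,K_m$. Find $K_1$ by Lemma~\ref{search}(b). Find each later $K_i$ by Lemma~\ref{search}(a) with $h=K_{i-1}$.
\item Let $\hat F(k)$ be the fraction of indices $i$ with $K_i\le k$, and let $k^*$ be the least integer with $\hat F(k^*)\ge1/2$. Output an integer nearest to $\hat d=-2^{k^*}\ln\hat F(k^*)$.
\end{enumerate}
Lemmas~\ref{cost} and~\ref{correct} below show that this is an $(\epsilon,\delta)$-estimator with expected cost at most
\begin{equation}\label{basic}
\log\log d+2\log\log\log d+O(\epsilon^{-2}\log(2/\delta)).
\end{equation}

Now put $\gamma=\delta^c/2$ and $p=(1-\delta)/(1-\gamma)\le1$. With probability $p$ run {\bf Estimate}$(\epsilon,\gamma)$, and otherwise output $0$. The success probability is at least $p(1-\gamma)=1-\delta$. The expected cost is at most $p$ times~(\ref{basic}), with $\gamma$ in place of $\delta$. Since $p\le(1-\delta)(1+2\gamma)$, we have both $p\le1-\delta+\delta^c$ and $p\le2\ln(1/\delta)$. The first inequality gives the leading term. The second, with $p\le1$, gives $p\log(2/\gamma)=2p+pc\log(1/\delta)=O(\log(1/\delta))$.\qed
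\end{proof}

\subsubsection{Analysis of the Algorithm.}
If $d=0$, then every $K_i$ is $0$, and {\bf Estimate} outputs $0$ after $O(m)$ queries. So assume $d\ge1$ and put $a=\lfloor\log d\rfloor$, so that $2^a\le d<2^{a+1}$.

\begin{lemma}\label{cost}
The expected number of queries of {\bf Estimate} is at most $f(a+5)+12m$, and hence at most~(\ref{basic}).
\end{lemma}
\begin{proof}
For an integer $t\ge1$, equation~(\ref{cdf}) gives $\Pr[K\ge a+t]\le d/2^{a+t-1}\le4\cdot2^{-t}$ and $\Pr[K\le a-t]\le e^{-2^t}\le2^{-t}$. Therefore
\begin{equation}\label{tail}
\Pr[|K-a|\ge t]\le5\cdot2^{-t},
\end{equation}
and summing over $t$ yields $\E|K-a|\le5$. As $f$ is increasing and concave on $[0,\infty)$, the first search has expected cost at most $\E f(K_1)\le f(a+5)$. Each later search has expected cost at most $\E|K_i-a|+\E|K_{i-1}-a|+2\le12$.\qed
\end{proof}

\begin{lemma}\label{correct}
With probability at least $1-\delta$, the output of {\bf Estimate} differs from $d$ by at most $\epsilon d$.
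\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-6e^{-2m\eta^2}\ge1-\delta$,
$$|\hat F(k)-F(k)|\le\eta\qquad\mbox{for }k=a,\ a+1,\ a+2.$$
Suppose this holds. Then
$$\hat F(a)\le e^{-1}+\eta<\frac12<e^{-1/2}-\eta\le\hat F(a+2).$$
Since $\hat F$ is nondecreasing, $k^*\in\{a+1,a+2\}$, and so $d<2^{k^*}\le4d$. Thus $F(k^*)$ and $\hat F(k^*)$ both lie in $[1/e,1]$, where the derivative of $\ln$ is at most $e$. By~(\ref{cdf}),
$$|\hat d-d|=2^{k^*}\,|\ln\hat F(k^*)-\ln F(k^*)|\le4d\cdot e\eta\le\epsilon d/2.$$
Since $d$ is an integer, rounding moves $\hat d$ by at most $|\hat d-d|$, so it at most doubles the error.\qed
\end{proof}

\subsection{Worst-Case Number of Queries}
The same algorithm gives Theorem~9 of~\cite{B18} without its $\tilde O(\log(1/\delta))$ term.

\begin{theorem}
For $\delta\le1/2$, there is an $(\epsilon,\delta)$-estimator that always asks at most $\log\log n+O(\epsilon^{-2}\log(1/\delta))$ queries.
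\end{theorem}
\begin{proof}
Run {\bf Estimate}$(\epsilon,\delta/2)$ with three changes. Cap all ranks at $\lfloor\log n\rfloor+3$. Find $K_1$ by bisection, with $\log\log n+O(1)$ queries. Allow the later searches $16m$ queries in total, and output $0$ if they need more. The query bound and the case $d=0$ are immediate.

For $d\ge1$, the cap does not change $\hat F(k)$ for $k\le a+2$ and does not increase $|K-a|$. So the proof of Lemma~\ref{correct} and the bound~(\ref{tail}) remain valid. The later searches need at most $2m+2S$ queries, where $S=\sum_i|K_i-a|$. By~(\ref{tail}),
$$\E\big[(3/2)^{|K-a|}\big]\le1+\sum_{t\ge1}\tfrac13(3/2)^t\cdot5\cdot2^{-t}=6.$$
Independence and Markov's inequality now give $\Pr[S>7m]\le6^m(2/3)^{7m}\le2^{-m}\le\delta/2$. The total failure probability is therefore at most $\delta$.\qed
\end{proof}

\end{document}
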